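\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sa}{sa}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Lower bounds for estimation and identification]
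{Worst-case lower bounds on alternating minimization for joint estimation and identification of a linear continuous-time system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the convergence theorem of Aubin-Frankowski, Bensoussan and Qin for joint state estimation and identification can be made quantitative. We fix a fully observed model with $N$ states, $N$ inputs and isotropic noises, and choose only the input-output record. There are piecewise affine records on $[0,1]$, of polynomial bit length but exponentially large amplitude, for which alternating minimization converges to a nondegenerate local minimum only after switching $\Omega(3^N)$ times between stable and unstable systems. For records of this type, deciding whether the limit is stable is PSPACE-hard. Both facts come from a universality theorem: given enough states, the record can make the cost approximate any polynomial, plus a sum of squares of the remaining coordinates, in a chart around the prior. If the horizon may grow polynomially, computing the global minimum is strongly NP-hard.
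\end{abstract}

\maketitle

\section{Introduction}

When a dynamic system is seen only through noise, its trajectory and its matrices have to be inferred together. A simple approach is to alternate between a Kalman smoother for the trajectory and a ridge regression for the matrices. Aubin-Frankowski, Bensoussan and Qin \cite{ABQ} cast this scheme, in continuous time, as the alternating minimization of one functional $J$. They prove that $J$ has a minimum, that it decreases along the iterates, and that their accumulation points satisfy the first-order conditions. They give no rate, and note that nonconvexity stands in the way of global convergence. Yet the matrices are unconstrained, both steps are exact, and the nonconvexity comes from a single bilinear term. One could thus hope for a polynomial bound on the number of iterations. Failing that, one could hope for an accelerated scheme with the same limit, or for another method that finds the global minimum.

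We show that all three hopes fail in the worst case, the last two under standard complexity assumptions. This happens for one fixed model per dimension $N$, with $N$ inputs, full observation and isotropic noises. On suitable records of polynomial bit length, the iterates stay close to the prior and converge to a nondegenerate local minimum, but switch exponentially many times between stable and unstable systems (Theorem~\ref{thm:osc}). Deciding whether the limit is stable is PSPACE-hard (Theorem~\ref{thm:pspace}). Small steps are not the cause. The statements hold for every method that starts at the prior, accumulates at critical points, and moves along segments on which the cost never exceeds its initial value. The records involved have exponentially large amplitudes. With polynomially bounded data and horizon, the global minimum is still NP-hard to compute (Theorem~\ref{thm:np}).

Our main tool is a universality property of $J$ (Theorem~\ref{thm:univ}). Short pulses, played equally on all inputs and outputs, have a cost that is almost independent of the state matrix. Their interference with a weak signal reads off any linear function of the powers of the Hamiltonian matrix of the smoother. On symmetric state matrices these functions can do arithmetic: eigenvalues store numbers, and small rotations of the eigenvectors carry them from one eigenvalue to another.

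Several of our ideas have precedents. Jarre \cite{Jarre} proved that polygonal descent paths need exponentially many segments on a version of Nesterov's Chebyshev--Rosenbrock function, and we borrow from there the chain of Chebyshev polynomials and the counting of segments. Polynomial-space computations have been embedded in Hopfield networks \cite{Sima}, in the $k$-means method \cite{RW} and in online gradient descent \cite{CRW}. Losses of large neural networks contain arbitrary low-dimensional patterns \cite{Czarnecki}. Our difficulty is that neither the objective nor an architecture is ours to design, but only a signal. In identification, NP-hardness is known for piecewise affine models \cite{Lauer} and for generators of Markov dynamics \cite{Cubitt}, where discrete choices or positivity constraints are part of the problem. The positive results \cite{HMR,Bakshi,SD} concern other estimators and data generated by a true system, while \cite{Dutra,Simpson} exhibit the statistical bias of criteria like $J$. We know of no earlier complexity lower bound for $J$ or for its alternating minimization.

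\section{The model}\label{sec:model}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_{\op}$ for the operator norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,T)$, and $^*$ for the conjugate transpose. A \emph{record} is an input-output pair $(v,y)\in L^2(0,T)$. The unknowns are $\theta=(A,B)$, a trajectory $x\in H^1(0,T)$ and a noise $w\in L^2(0,T)$. With the prior $\theta_0=(A_0,B_0)$, the functional of \cite{ABQ} is
\begin{align*}
J(\theta,x,w)={}&\frac\alpha2|\theta-\theta_0|^2+\frac\beta2\|\dot x-Ax-Bv-Gw\|^2+\frac12|\Pi_0^{-1/2}(x(0)-x_0)|^2\\
&+\frac12\|Q^{-1/2}w\|^2+\frac12\|R^{-1/2}(y-Cx)\|^2 .
\end{align*}
The algorithm starts from $\theta_0$ and iterates
\begin{equation}\label{eq:am}
(x_n,w_n)=\operatorname*{argmin}_{x,w}J(\theta_n,x,w),\qquad
\theta_{n+1}=\operatorname*{argmin}_{\theta}J(\theta,x_n,w_n).
\end{equation}
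In the whole paper $x,v,w,y$ take values in $\R^N$, the initial mean is zero, and
\begin{equation}\label{eq:const}
\begin{gathered}
C=G=R=\Pi_0=B_0=I,\qquad Q=I/2,\qquad \alpha=1,\qquad\beta=2,\\
A_0=\diag(d_1,\dots,d_N),\qquad d_j=-10(N-j).
\end{gathered}
\end{equation}
An instance thus consists of $N$ and a record. Since $\min_w(|e-w|^2+|w|^2)=|e|^2/2$, the reduced cost $F(\theta)=\min_{x,w}J$ satisfies
\begin{equation}\label{eq:F}
2F(\theta)=|\theta-\theta_0|^2+W_A(Bv,y),
\end{equation}
where, for $u=(u_1,u_2)\in L^2(0,T;\R^{2N})$,
\begin{equation}\label{eq:W}
W_A(u)=\min_{x\in H^1}\ |x(0)|^2+\|\dot x-Ax-u_1\|^2+\|x-u_2\|^2 .
\end{equation}
We denote by $\sa(A)$ the largest real part of an eigenvalue of $A$, so that $A$ is stable when $\sa(A)<0$.

Section~\ref{sec:ham} expresses $W_A$ through a Hamiltonian system, and Section~\ref{sec:np} deals with the global minimum. The universality theorem is proved in Section~\ref{sec:univ} and applied to \eqref{eq:am} in Section~\ref{sec:algo}. These last two sections do not use Section~\ref{sec:np}.

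\section{Hamiltonian expression of the cost}\label{sec:ham}

Set
\[
\cH=\cH_A=\begin{pmatrix}A&-I\\-I&-A^*\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
Let $x$ be the minimizer of the coercive quadratic problem \eqref{eq:W} and let $q=Ax+u_1-\dot x$. The Euler--Lagrange equations say that $p=(x,q)$ solves
\begin{equation}\label{eq:bvp}
\dot p=\cH p+u,\qquad x(0)+q(0)=0,\qquad q(T)=0 .
\end{equation}

\begin{proposition}\label{prop:ham}
Problem \eqref{eq:bvp} has a unique solution $p=\cR_Au$, and the following hold.
\begin{enumerate}
\item[(a)] $|x(0)|^2+\|p\|^2\le\|u\|^2$. The map $A\mapsto\cR_A$ is smooth, and its $k$-th differential has norm at most $k!$.
\item[(b)] The bilinear form $\cQ_A(u,u')=\langle u,\Sigma\cR_Au'\rangle$ is symmetric, and $W_A(u)=\|u_2\|^2+\cQ_A(u,u)$. In particular $F$ is smooth.
\item[(c)] $\cR_A\dot g=g+\cR_A\cH g$ for all $g\in H^1_0(0,T;\R^{2N})$.
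\item[(d)] $\tr(\Sigma\cH^k)=0$ for all $k\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Integrating the derivative of $x\cdot q$ along any solution gives
\begin{equation}\label{eq:energy}
|x(0)|^2+\|p\|^2=\langle u_1,q\rangle+\langle u_2,x\rangle\le\|u\|\,\|p\| .
\end{equation}
This proves uniqueness and the bound in (a). The rest of (a) follows by iterating $\cR_{A'}-\cR_A=\cR_{A'}(\cH_{A'}-\cH_A)\cR_A$.

Inserting \eqref{eq:energy} in $W_A(u)=|x(0)|^2+\|q\|^2+\|x-u_2\|^2$ gives the formula in (b). For two solutions $p,p'$, the function $p\cdot\Sigma p'$ vanishes at $0$ and $T$. Its derivative is $u\cdot\Sigma p'-u'\cdot\Sigma p$, because $\Sigma\cH$ is symmetric. Hence $\cQ_A$ is symmetric. Both sides of (c) solve \eqref{eq:bvp} with $u=\dot g$.

For (d), let $s$ be large, $P=sI-A$ and $P'=sI+A^*$. The off-diagonal blocks of $(sI-\cH)^{-1}$ are $(I-P'P)^{-1}$ and $(I-PP')^{-1}$. They are similar matrices, so $\tr(\Sigma(sI-\cH)^{-1})=0$. It remains to expand in powers of $1/s$.
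\end{proof}

\section{Hardness of the global minimum}\label{sec:np}

A \emph{tone} is a signal $(v,y)=\re((\hat v,\hat y)e^{\ii\omega t})$ with an integer frequency $\omega\ge1$ and amplitudes $\hat v,\hat y\in\mathbb C^N$. We consider records made of consecutive tones with rational amplitudes and a common integer duration.

\begin{theorem}\label{thm:np}
Given such a record and a rational $c$, it is NP-hard to distinguish $\min J\le c$ from $\min J\ge c+1$. This holds even if $T$, the frequencies, and the numerators and denominators of the amplitudes are bounded by a polynomial in $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: the cost of a tone.} With $M=\ii\omega I-A$, we define this cost as
\begin{equation}\label{eq:tone}
\min_{\hat x\in\mathbb C^N}|M\hat x-B\hat v|^2+|\hat x-\hat y|^2=r^*(I+MM^*)^{-1}r,\qquad r=M\hat y-B\hat v .
\end{equation}
Take a list of tones with total cost $E(\theta)$. Play each for a time $2L^2$, with amplitudes divided by the integer $L$. We claim that
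\begin{equation}\label{eq:avg}
|W_A(Bv,y)-E(\theta)|\le K/L,
\end{equation}
where $K$ stands for a polynomial in the number of tones, their amplitudes and $|B|$.

The minimizer $\hat x$ in \eqref{eq:tone} and $\hat q=B\hat v-M\hat x$ give, on each interval, a solution $\bar p=L^{-1}\re((\hat x,\hat q)e^{\ii\omega t})$ of $\dot p=\cH p+u$, where $u=(Bv,y)$. Let $\chi(t)$ be the minimum of $1$ and the distance from $t$ to the ends of the intervals. Then
\[
\cR_Au-\chi\bar p=\cR_A\big((1-\chi)u-\dot\chi\bar p\big).
\]
Proposition~\ref{prop:ham}(a) gives $|x(0)|+\|\cR_Au-\bar p\|\le K/L$. We may therefore replace $(x,q)$ by $\bar p$ in $W_A=|x(0)|^2+\|q\|^2+\|x-y\|^2$, and \eqref{eq:avg} follows by integration.

\emph{Step 2: a problem on orthonormal bases.} Exact cover by triples is NP-complete even if each element lies in one, two or three triples \cite[problem SP2]{GJ}. We use one coordinate of $\R^N$ for each element and one for each triple. To a triple $a=\{b_1,b_2,b_3\}$ we associate $e_a$ and the four orthonormal vectors
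\[
\tfrac12(e_a+\epsilon_1e_{b_1}+\epsilon_2e_{b_2}+\epsilon_3e_{b_3}),\qquad \epsilon_i=\pm1,\quad\epsilon_1\epsilon_2\epsilon_3=1 .
\]
List all these vectors as $h_1,\dots,h_k$, with $k\le5N$. The list contains an orthonormal basis if and only if there is an exact cover. Indeed, given a cover, take the four vectors of each triple used and $e_a$ for the others. Conversely, Parseval's identity for $e_a$ shows that a basis contains all or none of the four vectors of $a$. For $e_b$ it then shows that the element $b$ is covered exactly once.

Each coordinate is nonzero in at most $12$ of the $h_i$. For a coordinate $a$, let $m_a$ be a monic polynomial of degree $24$ whose set of roots is $\{i:h_i(a)\ne0\}$. For two coordinates $a,b$, let $l_{ab}$ be the Lagrange polynomial with $l_{ab}(i)=h_i(a)$ whenever $h_i(a)\neq0$ or $h_i(b)\ne0$. Its degree is less than $24$. Put
\[
e(\lambda,\xi)=\frac{\sum_a m_a(\lambda)^2\xi(a)^2+\sum_{a,b}\big(l_{ab}(\lambda)\xi(b)-l_{ba}(\lambda)\xi(a)\big)^2}{\prod_{\omega=1}^{24}(1+\omega^2+\lambda^2)} .
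\]
Then $e(i,h_i)=0$. Conversely, suppose that $|\xi|=1$ and $e(\lambda,\xi)\le\gamma$, and pick $a$ with $\xi(a)^2\ge1/N$. For $|\lambda|\ge2k$, the ratio of $m_a(\lambda)^2$ to the denominator is bounded below by an absolute constant. So $|\lambda|<2k$ if $N\gamma$ is small, and the denominator is polynomially bounded. Up to factors polynomial in $N$, the number $\lambda$ is then within $\gamma^{1/48}$ of a root $i$ of $m_a$, and $|h_i(a)\xi(b)-h_i(b)\xi(a)|\le\gamma^{1/48}$ for all $b$. As $|h_i(a)|\ge1/2$, some inverse polynomial $\gamma$ forces $\xi$ to be within $1/10$ of $\pm h_i$. The scalar products of the $h_i$ are multiples of $1/4$, so orthogonal vectors $\xi$ lead to orthogonal vectors $h_i$.

For a symmetric $A$ with orthonormal eigenpairs $(\lambda_j,\xi_j)$, let $\cE(A)=\sum_je(\lambda_j,\xi_j)$. If there is no cover, then $\cE\ge\gamma$ everywhere. If there is one, $\cE$ vanishes at a matrix with $|A|_{\op}\le5N$, hence with $|A-A_0|^2\le225N^3$.

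\emph{Step 3: tones for $\cE$.} Let $\Lambda=(225N^3+20)/\gamma$. Partial fractions give polynomially bounded symmetric matrices such that
\[
\Lambda e(\lambda,\xi)=\xi^*H_0\xi+\sum_{\omega=1}^{24}\frac{\xi^*(H_\omega+\lambda H'_\omega)\xi}{1+\omega^2+\lambda^2}.
\]
For $A$ symmetric and $B=I$, a tone with real amplitudes costs
\[
\sum_j\frac{\omega^2(\xi_j\cdot\hat y)^2+(\lambda_j\,\xi_j\cdot\hat y+\xi_j\cdot\hat v)^2}{1+\omega^2+\lambda_j^2}.
\]
For each $\omega\le24$ choose $2N$ real tones with $\sum\hat v\hat v^*=K_1I+H_\omega$, $\sum\hat v\hat y^*=H'_\omega/2$ and $\sum\hat y\hat y^*=K_1I$. A Cholesky factorization provides them when $K_1$ is a large enough polynomial. Their total cost is $c_1+\Lambda\cE(A)$, where $c_1=24NK_1-\tr H_0$. Since \eqref{eq:tone} is a squared distance to a subspace, we can round the amplitudes to inverse polynomial precision and change this cost by at most $1$, uniformly in $A$. Call $E_1$ the cost of the rounded tones. The number
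\[
\mu=\min_{A=A^*}|A-A_0|^2+E_1(A,I)
\]
is at most $c_1+225N^3+1$ if there is a cover, and at least $c_1+225N^3+19$ otherwise.

\emph{Step 4: removing the constraint $A=A^*$.} Add the tones of frequency $1$ with amplitudes $K_2(2\ii e_j,e_j)$ and $K_2(e_j,0)$, for $j\le N$. With $P=I+MM^*=2I+AA^*+\ii(A-A^*)$, their cost is $E_2(A,I)=K_2^2\tr(P^{-1}\bar P)$. This equals $K_2^2N$ for symmetric $A$, and in general
\[
2\tr(P^{-1}\bar P)-2N=\tr\big(P^{-1}(\bar P-P)\bar P^{-1}(\bar P-P)\big)\ge4|A-A^*|^2/|P|_{\op}^2 .
\]
So the minimizers of $|A-A_0|^2+(E_1+E_2)(A,I)-K_2^2N$ lie in the ball $|A-A_0|^2\le E_1(\theta_0)$, whatever $K_2$ is. On this ball, $|P|_{\op}$ and the Lipschitz constant of $E_1(\cdot,I)$ are polynomially bounded. Comparing $A$ with its symmetric part, we see that the minimum is within $1$ of $\mu$ for a polynomial $K_2$.

\emph{Step 5: removing the constraint $B=I$.} Let $\cD$ be the ball $|\theta-\theta_0|^2\le(E_1+E_2)(\theta_0)+2$. Add the tones $K_3(\ii\omega e_j,e_j)$, $j\le N$, at a frequency $\omega\ge10K_3\sup_\cD(1+|A|)$. For these, $r=K_3(\ii\omega(I-B)-A)e_j$, and on $\cD$ the spectrum of $I+MM^*$ lies in $[\omega^2/2,2\omega^2]$. Their cost thus satisfies $E_3(A,B)\ge K_3^2|B-I|^2/2$ and $E_3(A,I)\le1$ on $\cD$. Comparing $(A,B)$ with $(A,I)$, we get for a polynomial $K_3$ that the minimum over $\cD$ of $|\theta-\theta_0|^2+E_1+E_2+E_3-K_2^2N$ is within $2$ of $\mu$.

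Finally take a polynomial $L$ for which the error in \eqref{eq:avg} is at most $1$ on $\cD$. Then $2F(\theta_0)\le(E_1+E_2)(\theta_0)+2$, so all minimizers of $F$ lie in $\cD$. Hence $|2\min J-K_2^2N-\mu|\le3$, and the gap found in Step~3 proves the theorem.
\end{proof}

\section{Existence of a record with a prescribed cost}\label{sec:univ}

From now on $T=1$. The \emph{size} of a list of rational data is its bit length, polynomials being written with all their coefficients. A number is \emph{moderate} if it is at most $2^{P(\mathrm{size})}$ for a universal polynomial $P$. The $C^2$ norm of a function is the supremum of the norms of the function and of its first two differentials. We write $O(\ell)$ for a function, with scalar, matrix or $L^2$ values, whose $C^2$ norm is at most $\ell$ times a moderate number independent of $\ell$.

We first show that a signal can select any linear function of the powers of $\cH$.

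\begin{proposition}\label{prop:pulse}
Let $M_0,\dots,M_r$ be rational $2N\times2N$ matrices, $L=2r+4$, and $\ell>0$ a rational with $(2N+1)(L+1)\ell<1/2$. One can compute in polynomial time a step function $u$, supported in $(0,1/2)$, such that
\[
\cQ_A(u,u)=\sum_{k=0}^r\tr(M_k^*\Sigma\cH_A^k)+O(\ell)\qquad\text{on }\{|A|_{\op}\le10N\}.
\]
\end{proposition}

\begin{proof}
Let $\phi$ equal $(-1)^i\binom Li$ on $[i,i+1)$ for $0\le i\le L$, and zero elsewhere. It is the $L$-th finite difference of $1_{[0,1)}$. Hence its iterated primitives $\phi_1,\dots,\phi_L$ from $0$ are supported in $[0,L+1]$, and $\phi_k(t)=t^k/k!$ on $[0,1]$.

A combination of $t,\dots,t^L$ with zero mean on each interval $[i/L,(i+1)/L]$, $0\le i<L$, has $L+1$ roots and so vanishes. By solving a rational linear system, we thus find step functions $\psi_0,\dots,\psi_r$ on these intervals with $\int_0^1\psi_l\phi_{k+1}=\delta_{kl}$ for $0\le k<L$. With $t_i=i(L+1)\ell$, put $u=a+b$, where
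\[
a(t)=\ell^{-r-2}\sum_{i=1}^{2N}\phi\Big(\frac{t-t_i}\ell\Big)e_i,\qquad
b(t)=\frac12\sum_{i=1}^{2N}\sum_{l=0}^r\ell^{r-l}\psi_l\Big(\frac{t-t_i}\ell\Big)M_le_i .
\]
The $k$-th primitive of $a$ is $a_k=\ell^{k-r-2}\sum_i\phi_k((\cdot-t_i)/\ell)e_i$. Applying Proposition~\ref{prop:ham}(c) $L$ times gives
\[
\cR_Aa=\sum_{k=0}^{L-1}\cH^ka_{k+1}+\cR_A\cH^La_L .
\]
The pulses with different $i$ do not overlap. So $\langle a,\Sigma\cH^ka_{k+1}\rangle$ is a multiple of $\tr(\Sigma\cH^k)$, which is zero. Likewise $2\langle b,\Sigma\cH^ka_{k+1}\rangle$ equals $\tr(M_k^*\Sigma\cH^k)$ for $k\le r$, and zero for $r<k<L$. By the symmetry of $\cQ_A$, the error in the statement is therefore
\[
\langle a+2b,\Sigma\cR_A\cH^La_L\rangle+\langle b,\Sigma\cR_Ab\rangle .
\]
We have $\|a\|=O(\ell^{-r-3/2})$, $\|a_L\|=O(\ell^{r+5/2})$ and $\|b\|=O(\ell^{1/2})$. By Proposition~\ref{prop:ham}(a), the error is $O(\ell)$.
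\end{proof}

A \emph{network} with $m$ inputs and $N$ nodes consists of rational polynomials of one variable: $f_j$ for $j\le N$, and $p_{jk}$ for $k<j$, $m<j\le N$, with $p_{jk}(0)=0$. For $z\in\R^m$ it defines
\[
g_j(z)=z_j\quad(j\le m),\qquad g_j(z)=\sum_{k<j}p_{jk}(g_k(z))\quad(j>m),\qquad f(z)=\sum_{j=1}^Nf_j(g_j(z)).
\]
It is \emph{bounded} on a closed box $\cI$, with $0$ in its interior, if all $|g_j|\le2$ on $\cI$.

Every rational polynomial $f$ comes from a bounded network on any such box in $[-2,2]^m$. Indeed, take a program computing $f$ by additions and multiplications, whose intermediate results are bounded by $\Lambda$ on $\cI$. Store each result $g$ in a node as $(g-g(0))/(2\Lambda)$. A sum takes one node, and a product takes two, by $2ab=(a+b)^2-a^2-b^2$. For each $j$, the constant terms of the $p_{jk}$ add up to zero and can be dropped. The size of the network is polynomial in those of the program, of $\Lambda$ and of the values $g(0)$.

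\begin{theorem}\label{thm:univ}
Given a network with $N$ nodes, bounded on $\cI$, and a rational $\delta\in(0,1)$, one can compute in polynomial time a rational piecewise affine record on $[0,1]$ with the following property for the model \eqref{eq:const}. Let $\cB=\cI\times\{\xi\in\R^{2N^2-m}:|\xi|\le1\}$. There are constants $c_0$ and $c_1>0$, and a diffeomorphism $\Theta:(z,\xi)\mapsto(A,B)$ from a neighborhood of $\cB$ onto an open set, with $\Theta(0)=\theta_0$, such that
\begin{gather}
|A-A_0-\diag(g_1(z),\dots,g_N(z))|+|B-I|\le\delta\quad\text{on }\cB,\label{eq:close}\\
\big\|\,c_1F\circ\Theta-c_0-f(z)-|\xi|^2\,\big\|_{C^2(\cB)}\le\delta .\label{eq:univ}
\end{gather}
Moreover \eqref{eq:univ} holds for every record within $L^2$ distance $1$ of this one.
\end{theorem}

\begin{proof}
We fix six small parameters $\sigma,\eta,\epsilon,\ell,\tau,1/\kappa$, in this order. The constant in $O(\eta)$ may depend on $\sigma$ but not on later parameters, and similarly for the others. Each parameter can then be taken of the form $2^{-P(\mathrm{size})}$, so that the errors it controls are at most $\delta/6$. As there are only six stages, all sizes remain polynomial.

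We split $\xi=(\xi',\xi'',X)$. Here $\xi'$ consists of numbers $\xi_j$ ($m<j\le N$) and $\xi_{jk}$ ($k<j\le N$), the vector $\xi''$ lists the entries below the diagonal of a skew-symmetric matrix $\Xi$, and $X$ is an $N\times N$ matrix.

\emph{Step 1: making the computation local.} Put $p_{jk}=0$ for $j\le m$. Define recursively $s\in\R^N$ and a skew-symmetric matrix $\Omega$ by
\[
\Omega_{jk}=p_{jk}(s_k)+\sigma\xi_{jk}\quad(k<j),\qquad
s_j=\begin{cases}z_j,&j\le m,\\ \sum_{k<j}\Omega_{jk}+\sigma\xi_j,&j>m.\end{cases}
\]
The map $(z,\xi')\mapsto(s,\Omega)$ fixes $0$ and has a polynomial inverse. Let $\Lambda$ be a moderate bound for the $p_{jk}$ and their first three derivatives on $[-3,3]$. For small $\sigma$, induction gives $|s_j-g_j(z)|\le N\sigma(1+\Lambda)^j<1$ on $\cB$, so $|s_j|<3$. The derivatives of $s_j$ of a given order in $(z,\sigma\xi')$ obey a linear recursion in $j$, forced by those of lower order. Hence they are moderate up to order three, and $s_j=g_j(z)+O(\sigma)$. The functions
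\[
\Phi_j=f_j(s_j)+\sigma^{-2}\sum_{i>j}\big(\Omega_{ij}-p_{ij}(s_j)\big)^2+1_{j>m}\,\sigma^{-2}\Big(s_j+\sum_{k<j}\Omega_{kj}\Big)^2
\]
therefore satisfy
\begin{equation}\label{eq:s1}
\sum_j\Phi_j=f(z)+|\xi'|^2+O(\sigma).
\end{equation}
The point is that $\Phi_j$ involves only $s_j$ and the column $\Omega e_j$, and has degree at most two in the latter. Since $\Omega_{jj}=0$, we can write $\Phi_j=(e_j+\Omega e_j)^*H_j(s_j)(e_j+\Omega e_j)$ for a symmetric matrix polynomial $H_j$.

\emph{Step 2: eigenvalues and eigenvectors.} Let
\[
U=e^{\eta\Omega},\qquad S=U\diag(d_j+s_j)U^*,\qquad \Delta_j=e_je_j^*+\eta^{-1}(I-e_je_j^*).
\]
Then $\Delta_jUe_j=e_j+\Omega e_j+O(\eta)$. The eigenvalues of $S$ lie in the disjoint intervals $I_j=[d_j-3,d_j+3]$, and $U$ is close to $I$. So $s$, $U$ and $\Omega=\eta^{-1}\log U$ are smooth functions of $S$.

We need polynomials $\chi_j$ with $\|\chi_j-\delta_{jk}\|_{C^2(I_k)}\le\eta^3$ for all $j,k$. The usual majority amplification provides them:
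\[
\chi_j=\sum_{i>K/2}\binom Ki\pi_j^i(1-\pi_j)^{K-i},\qquad
\pi_j(\lambda)=\frac12+\frac{25-(\lambda-d_j)^2}{200N^2}.
\]
Indeed $\pi_j\in[0,1]$ on all the $I_k$. It is at least $\frac12+\frac2{25N^2}$ on $I_j$ and at most $\frac12-\frac2{25N^2}$ on the other intervals. Hoeffding's inequality gives $|\chi_j-\delta_{jk}|\le e^{-K/(80N^4)}$ on $I_k$. By Markov's inequality for polynomials, two derivatives cost a factor at most $(2K)^4$. So a $K$ polynomial in $N$ and $\log(1/\eta)$ suffices.

Define the matrix polynomial
\[
H(\lambda)=\sum_j\chi_j(\lambda)\,\Delta_jH_j(\lambda-d_j)\Delta_j=\sum_lH^{(l)}\lambda^l .
\]
We have $H(d_j+s_j)=\Delta_jH_j(s_j)\Delta_j+O(\eta)$, and consequently
\begin{equation}\label{eq:s2}
\sum_l\tr(H^{(l)}S^l)=\sum_j(Ue_j)^*H(d_j+s_j)Ue_j=\sum_j\Phi_j+O(\eta).
\end{equation}

\emph{Step 3: passing to the Hamiltonian.} For any $A$,
\[
\cH^2=\begin{pmatrix}A^2+I&A^*-A\\A^*-A&(A^*)^2+I\end{pmatrix},\qquad
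[\cH^2]_{11}+[\cH^3]_{12}=(A-A^*)A^*,
\]
where brackets denote $N\times N$ blocks. For $l=2i+j$ with $j\in\{0,1\}$, the block $P_l(A)=[\cH^j(\cH^2-I)^i]_{11}$ thus equals $A^l$ when $A$ is symmetric. Put
\[
P(A)=\sum_l\tr\big(H^{(l)}P_l(A)\big)+\frac1{4\epsilon^2}\tr\big([\cH^2]_{11}+[\cH^3]_{12}\big).
\]
This is a linear function of finitely many powers of $\cH$. As $\Sigma$ is invertible, Proposition~\ref{prop:pulse} gives a step function $u=(u_1,u_2)$ with $\cQ_A(u,u)=P(A)+O(\ell)$. We now set $A=S+\epsilon\Xi$. Then $|A|_{\op}\le10N$ and $\tr((A-A^*)A^*)=4\epsilon^2|\xi''|^2$, so that
\begin{equation}\label{eq:s3}
\cQ_A(u,u)=\sum_l\tr(H^{(l)}S^l)+|\xi''|^2+O(\epsilon)+O(\ell).
\end{equation}

\emph{Step 4: the matrix $B$.} Set $B=I+\tau X$. This completes the definition of $\Theta$. It satisfies \eqref{eq:close} and $\Theta(0)=\theta_0$. It has a smooth left inverse and the dimensions agree, so it is a diffeomorphism near $\cB$.

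Let $\rho$ be the $C^1$ function supported in $[0,3]$ whose derivative interpolates linearly the values $0,1,-1,0$ at $0,1,2,3$. Then $\int\dot\rho^2=1$. The function
\[
Y(t)=\sum_{j=1}^N\rho\Big(\frac{t-1/2}{\tau^2}-3j\Big)e_j
\]
is supported in $(1/2,1)$, with $\int\dot Y\dot Y^*=\tau^{-2}I$ and $\|Y\|=O(\tau)$. Our record is
\[
v=\kappa(u_1+\ddot Y),\qquad y=\kappa(u_2+\dot Y).
\]
Replacing $x$ by $\kappa(x+B\dot Y+ABY)$ in \eqref{eq:W} gives $W_A(Bv,y)=\kappa^2W_A(\tilde u)$, where
\[
\tilde u=\big(Bu_1+A^2BY,\ u_2-\tau X\dot Y-ABY\big)=u-\dot g+O(\tau),\qquad g=(0,\tau XY).
\]
Here $\|\dot g\|=|X|$, and $\dot g$ and $u$ have disjoint supports. Also $\cR_A\dot g=O(\tau)$ by Proposition~\ref{prop:ham}(c). Part (b) of that proposition now yields
\begin{equation}\label{eq:s4}
W_A(\tilde u)=\|u_2\|^2+|X|^2+\cQ_A(u,u)+O(\tau).
\end{equation}

Take $c_1=2/\kappa^2$ and $c_0=\|u_2\|^2$. By \eqref{eq:F}, $c_1F=W_A(\tilde u)+O(1/\kappa)$. This stays true if the record is perturbed by at most $1$ in $L^2$, because $W_A$ is a quadratic form with moderate $C^2$ norm and $\|(v,y)\|/\kappa$ is moderate and independent of $\kappa$. Combining \eqref{eq:s1}--\eqref{eq:s4} gives \eqref{eq:univ}.
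\end{proof}

\begin{remark}[Relation with other criteria]
The term $|\theta-\theta_0|^2$ was absorbed by the choice of $\kappa$. The theorem is thus unchanged if one adds to $F$ a smooth function that does not depend on the record and has a moderate $C^2$ norm on $\{|A|_{\op}\le10N,\ |B-I|\le1\}$. An example is the Onsager--Machlup correction $\frac T2\tr A$ of \cite{Dutra}.
\end{remark}

\section{Lower bounds for the alternating minimization algorithm}\label{sec:algo}

We call $(\theta_n)_{n\ge0}$ a \emph{descent sequence} if it starts at the prior, if $F\le F(\theta_0)$ on each segment $[\theta_n,\theta_{n+1}]$, and if all its accumulation points are critical points of $F$. Its steps may be arbitrarily long.

\begin{proposition}\label{prop:descent}
The iterates of \eqref{eq:am} form a descent sequence.
\end{proposition}

\begin{proof}
The convex quadratic function $J(\cdot,x_n,w_n)$ lies above $F$, touches it at $\theta_n$, and is minimal at $\theta_{n+1}$. Hence $F\le F(\theta_n)$ on $[\theta_n,\theta_{n+1}]$. Its gradient at $\theta_n$ is $\nabla F(\theta_n)$. Its Hessian is at most $(1+2\|x_n\|^2+2\|v\|^2)I$, which is bounded by some $\Lambda I$ since $\|x_n-y\|^2\le2F(\theta_0)$. So $F(\theta_n)-F(\theta_{n+1})\ge|\nabla F(\theta_n)|^2/(2\Lambda)$, and $\nabla F(\theta_n)\to0$.
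\end{proof}

\begin{proposition}\label{prop:trap}
In the setting of Theorem~\ref{thm:univ}, let $\cV\subset\cB$ be compact, with $0\in\cV$ and $f(z)+|\xi|^2>f(0)+2\delta$ on $\partial\cV$. Then all the segments of any descent sequence lie in $\Theta(\cV)$. Moreover $|\sa(A)-g_N(z)|\le\delta$ on $\cB$.
\end{proposition}

\begin{proof}
By \eqref{eq:univ}, $F>F(\theta_0)$ on $\Theta(\partial\cV)=\partial\Theta(\cV)$, so the segments cannot reach this boundary. The numbers $d_j+g_j(z)$ are at least $6$ apart, and the largest is $g_N(z)$. By \eqref{eq:close}, the Bauer--Fike theorem and the continuity of the spectrum, $A$ has exactly one eigenvalue within $\delta$ of each of them.
\end{proof}

\begin{theorem}\label{thm:osc}
Let $N\ge2$, let $k\ge3$ be odd, and put $L=\lfloor k^{N-1}/8\rfloor$. In time polynomial in $N$ and $k$ one can compute a piecewise affine record on $[0,1]$ such that, for the model \eqref{eq:const}, the iterates of \eqref{eq:am} and every other descent sequence have the following properties.
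\begin{enumerate}
\item[(a)] They stay within $\sqrt N+1$ of $\theta_0$, and converge to a local minimum $(A_\infty,B_\infty)$ of $F$ with positive definite Hessian.
\item[(b)] There are indices $n_1<\dots<n_L$ such that the numbers $\sa(A_{n_i})$ alternate in sign and have modulus at least $0.9$.
\item[(c)] $|A_n-A_\infty|\ge1/100$ for all $n<L$.
\end{enumerate}
The same holds for every record within $L^2$ distance $1$ of this one.
\end{theorem}

\begin{proof}
Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, which is odd. Apply Theorem~\ref{thm:univ} with one input, $\cI=[-1,1]$, $g_j=\mathsf T_k(g_{j-1})$, $f(z)=(z-2/5)^2$ and $\delta=10^{-3}$. We have $f(0)=0.16$, while $f+|\xi|^2\ge0.36$ on $\partial\cB$. So Proposition~\ref{prop:trap} applies to $\cV=\cB$. By \eqref{eq:univ}, $F\circ\Theta$ has a positive definite Hessian on the convex set $\cB$, hence at most one critical point there. By compactness the sequence converges to such a point, and its coordinate $z_\infty$ is within $\delta/2$ of $2/5$. With \eqref{eq:close} and $|g_j|\le1$, this proves (a).

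Since $g_N(\sin\phi)=\pm\sin(k^{N-1}\phi)$, there are points $0<\zeta_1<\dots<\zeta_L\le\sin(\pi/8)<0.383$ at which $g_N$ takes the values $\pm1$ alternately. Interpolate the sequence linearly to a path $\theta(s)$, $s\ge0$. The coordinate $z$ is continuous along it and goes from $0$ to $z_\infty$. Let $s_1<\dots<s_L$ be the first times at which it equals $\zeta_1,\dots,\zeta_L$.

By \eqref{eq:close}, the entry $A_{NN}(s_i)$ has modulus at least $1-\delta$ and alternates in sign. This entry is affine between consecutive integers. So the connected component of $s_i$ in $\{s:|A_{NN}(s)|\ge1-\delta\}$ contains an integer $n_i\ge1$. These components are disjoint intervals, whence $n_1<\dots<n_L$. As $|\sa(A)-A_{NN}|\le2\delta$, we obtain (b).

Finally $s_L\ge L-1$, since $s_L>n_{L-1}$ when $L\ge2$. Thus $z<0.383$ at every iterate with $n<L$. Comparing the entries $A_{11}$ through \eqref{eq:close} gives (c).
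\end{proof}

With $k=3$ the number of switches is exponential in $N$. With $N=2$ it is unbounded, although the model is fixed and the iterates remain in a fixed ball. Our main result says that, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm of any kind can even predict the outcome.

\begin{theorem}\label{thm:pspace}
Given $N$ and a rational piecewise affine record on $[0,1]$, it is PSPACE-hard to decide whether the matrices $A_n$ produced by \eqref{eq:am} for the model \eqref{eq:const} converge to a stable matrix. This remains true under the promise that all descent sequences converge to the same local minimum $(A_\infty,B_\infty)$, that it has a positive definite Hessian, and that $|\sa(A_\infty)|\ge1/20$.
\end{theorem}

\begin{proof}
Eppstein \cite[Observation 9 and Theorem 3]{Eppstein} shows that computing the $K$-th iterate of a reversible Boolean circuit on a given input, with $K$ in binary, is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$ under many-one reductions. These allow polynomial-time pre- and postprocessing. We absorb the input into negation gates and write the postprocessing as a circuit. The following problem is then PSPACE-hard: given circuits for a permutation $\varphi$ of $\{0,1\}^k$, for $\varphi^{-1}$ and for a function $o:\{0,1\}^k\to\{0,1\}$, and given $K\ge1$ in binary, decide whether $o(\varphi^K(0))=1$. We build a polynomial with a valley that follows this computation.

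\emph{Step 1: one turn around a square applies $\varphi$.} The polynomial $\varsigma(a)=3a^2-2a^3$ maps $[-\frac12,\frac32]$ into $[0,1]$, and fixes $0$ and $1$ with zero derivative. We extend a Boolean circuit to real arguments by applying $\varsigma$ to each input, and replacing negations by $1-a$ and conjunctions by $ab$. The extension has zero differential at Boolean points. Its derivatives up to order three are moderate for inputs in $[-\frac12,\frac32]$. We extend in this way $o$ and the following maps of $r=(a,b)\in\{0,1\}^{2k}$:
\[
\Gamma_{00}=(a,a),\qquad\Gamma_{10}=(a,\varphi(a)),\qquad\Gamma_{11}=(\varphi^{-1}(b),b),\qquad\Gamma_{01}=(b,b).
\]
They follow Bennett's idea \cite{Bennett} of erasing an input by computing it back from the output. The first two depend only on $a$, and the last two only on $b$. Let $\Gamma_{\lambda\mu}$ be their bilinear interpolation over $(\lambda,\mu)\in[0,1]^2$. For $s\in\{0,1\}^k$ and $s'=\varphi(s)$, it has the following fixed points on the sides of the square:
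\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
(\lambda,\mu)&(\lambda,0)&(1,\mu)&(\lambda,1)&(0,\mu)\\\hline
r&(s,\,(1-\lambda)s+\lambda s')&(s,s')&(\lambda s+(1-\lambda)s',\,s')&(s',s')
\end{array}
\end{equation}
During one counterclockwise turn from $(0,0)$, they move continuously from $(s,s)$ to $(s',s')$. At each of them $D_r\Gamma_{\lambda\mu}=0$, because the variables on which the map depends are Boolean there.

\emph{Step 2: a clock that makes $K$ turns.} Let $M$ be the power of two in $[64K,128K)$, and put
\[
\zeta(c)=(1+\ii)(1+\ii c/M)^{M^2},\qquad |c|\le1/4 .
\]
This takes $2\log_2M$ squarings. We have $\sqrt2\le|\zeta|\le\sqrt2e^{1/32}<3/2$, and the argument $\pi/4+M^2\arctan(c/M)$ increases with $c$. Choose a rational $c_*$ with $|Mc_*-2\pi K|\le1/10$. Then $1/25\le c_*\le1/10$, and the argument of $\zeta(c_*)$ is within $0.11$ of $\pi/4+2\pi K$.

Let $0<\nu<1/4$, and let $h(a)$ be an iterate of $\varsigma$ evaluated at $(1-a)/2$. It maps $[-\frac32,\frac32]$ into $[0,1]$, and $h(1)=0$. Note that $|\varsigma(a)|\le\frac78|a|$ for $|a|\le\frac14$, and $\varsigma(1-a)=1-\varsigma(a)$. So a number of iterations proportional to $\log(1/\nu)$ ensures $h\le\nu$ on $[\frac12,\frac32]$ and $h\ge1-\nu$ on $[-\frac32,-\frac12]$. Define the polynomial map
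\[
\Gamma(c,r)=\Gamma_{\lambda\mu}(r),\qquad \lambda=h(\re\zeta(c)),\quad\mu=h(\im\zeta(c)).
\]
Let $\bar h$ be $(h-\nu)/(1-2\nu)$ truncated to $[0,1]$, so that $|\bar h-h|\le\nu$. The point $(\bar h(\re\zeta),\bar h(\im\zeta))$ lies on the boundary of the square. It is at the successive corners when $\arg\zeta\in\pi/4+(\pi/2)\mathbb Z$, and on the corresponding sides in between. Reading \eqref{eq:table} at this point, with $s=\varphi^i(0)$ during turn $i\in\mathbb Z$, defines a continuous path $\gamma(c)\in[0,1]^{2k}$. It satisfies $\gamma(0)=0$. As $\re\zeta(c_*)$ and $\im\zeta(c_*)$ exceed $1/2$, we also have $\gamma(c_*)=(\varphi^K(0),\varphi^K(0))$.

By Step 1, there is a moderate integer $\Lambda\ge1$, independent of $\nu$, such that for $|r-\gamma(c)|\le\varrho\le1/4$,
\[
|D_r\Gamma(c,r)|_{\op}\le\Lambda(\varrho+\nu),\qquad|\Gamma(c,\gamma(c))-\gamma(c)|\le\Lambda\nu .
\]
We may assume that $o$ is $\Lambda$-Lipschitz. Take $\varrho=1/(400\Lambda)$ and $\nu=\varrho/(4\Lambda)$. Then $\Gamma(c,\cdot)$ is a $\frac12$-contraction of the ball $|r-\gamma(c)|\le\varrho$ into itself. Its fixed point $\gamma_*(c)$ is within $\varrho/2$ of $\gamma(c)$, and $|r-\Gamma(c,r)|\ge\varrho/4$ on the boundary of the ball. By the implicit function theorem, $\gamma_*$ has a moderate derivative.

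\emph{Step 3: the record.} On $\cI=[-\frac14,\frac14]\times[-\frac12,\frac32]^{2k}$, with $z=(c,r)$, let
\[
f=\varrho^2(c-c_*)^2+|r-\Gamma(c,r)|^2,\qquad g_N=o(a)-o(0)+2\big(2o(0)-1\big)c .
\]
These are computed by a program of polynomial length, with moderate intermediate results. At $z=0$ those results are short rationals, since the squarings start from $1$, the iterations of $\varsigma$ start from $0$, and all gates are Boolean. Also $g_N(0)=0$ and $|g_N|\le2$. We thus have a bounded network of polynomial size with last node $g_N$. We apply Theorem~\ref{thm:univ} to it, with a $\delta<\varrho^2/200$ to be chosen. Let
\[
\cV=\{(c,r,\xi):\ |c|\le1/4,\ |r-\gamma(c)|\le\varrho,\ |\xi|\le1\}.
\]
Since $\Gamma(0,0)=0$, we have $f(0)\le\varrho^2/100$. On $\partial\cV$ we have $f+|\xi|^2\ge(0.15\varrho)^2$. By Proposition~\ref{prop:trap}, every descent sequence remains in the compact set $\Theta(\cV)$.

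\emph{Step 4: the limit.} Write $f+|\xi|^2=|\Psi|^2$ with $\Psi=(\varrho(c-c_*),\,r-\Gamma(c,r),\,\xi)$. This map vanishes at $e=(c_*,\gamma_*(c_*),0)$. On $\cV$, its differential is block triangular and has a moderate inverse. At a critical point of $F\circ\Theta$ in $\cV$, \eqref{eq:univ} gives $|2D\Psi^*\Psi|\le\delta$, so $|\Psi|/\delta$ is moderate. Using $|r-\gamma_*(c)|\le2|r-\Gamma(c,r)|$ and the bound on $\gamma_*'$, we find that this point lies within $\Lambda'\delta$ of $e$. Here $\Lambda'$ is moderate and independent of $\delta$.

On this ball, the Hessian of $c_1F\circ\Theta$ differs from $2D\Psi(e)^*D\Psi(e)$ by a moderate multiple of $\delta$. For a suitable $\delta=2^{-P(\mathrm{size})}$, the ball lies in $\cB$ and the Hessian is positive definite on it. Hence $\cV$ contains at most one critical point. By compactness there is one, and every descent sequence converges to its image.

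At this point, $(c,r)$ is within $\varrho/2+\Lambda'\delta$ of $(c_*,\gamma(c_*))$. For $\delta$ as above and small enough, Proposition~\ref{prop:trap} shows that $\sa(A_\infty)$ is within $1/100$ of
\[
o(\varphi^K(0))-o(0)+2\big(2o(0)-1\big)c_* .
\]
Whatever the value of $o(0)$, this number is at least $2/25$ if $o(\varphi^K(0))=1$, and at most $-2/25$ otherwise. So $A_\infty$ is stable exactly when $o(\varphi^K(0))=0$. As PSPACE is closed under complement, the theorem follows.
\end{proof}

\begin{remark}[Scope of the bounds]
All our records are adversarial, and we claim nothing about records drawn from the stochastic model. Those of Theorems~\ref{thm:osc} and~\ref{thm:pspace} have polynomially many pieces, but their pulses are exponentially short and high, so a perturbation of norm $1$ is small in relative terms. Theorem~\ref{thm:pspace} is about the local minimum that descent from the prior selects. It does not address the complexity of finding some other critical point.
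\end{remark}

\end{document}
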